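\documentclass[twoside,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\D}{\mathcal{D}^+}
\newcommand{\ib}{{\bar{\imath}}}
\newcommand{\jb}{{\bar{\jmath}}}
\newcommand{\kb}{{\bar{k}}}
\newcommand{\hb}{{\bar{h}}}

\begin{document}

\title{Strong Closure of Octagons by Back Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem on Min\'e's octagon
abstract domain. Given a coherent Difference-Bound Matrix that represents a
non-empty octagon over $\Q$ or $\R$, his strong closure algorithm returns a
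strongly closed matrix whose finite bounds are all attained, and which is the
least representation of that octagon.

We treat the original algorithm and read its steps backward. One lemma shows
how each step lets us fix one variable while respecting prescribed lower
bounds. No paths or cycles are used, and closure of the output is obtained as a
consequence. The same lemma re-proves the known cubic-time normal form for
integer octagons that contain an integer point.
\end{abstract}

\section{Introduction}

This article is about the algorithm that normalizes conjunctions of constraints
$(\pm x\pm y\leq c)$ in the octagon abstract domain \cite{oct}. The algorithm,
called \emph{strong closure}, tightens a matrix of bounds in cubic time.
Min\'e's theorem says that, for satisfiable constraints over the rationals or
the reals, the resulting bounds are the best possible. The inclusion test, the
projection and the best union of the domain all depend on it.

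The computed bounds are clearly valid, since each is a combination of
constraints already known. The difficulty is to find points that reach them. We
build such a point directly from the run of the algorithm, fixing the variables
from last to first.

{\bf Example.}
Consider the constraints
\[
v_1-v_0\leq 1,\qquad v_1+v_0\leq 3,\qquad 2v_2\leq 10 .
\]
When it processes $v_0$, the algorithm finds $2v_1\leq 4$, and then
$v_1+v_2\leq 7$. To reach $7$, we ask for $v_1\geq 2$ and $v_2\geq 5$. No single
computed constraint rules this out. We fix $v_2=5$, then $v_1=2$. The first two
constraints now require $2-1\leq v_0\leq 3-2$. This interval is non-empty
precisely because $v_1$ respects the bound found when processing $v_0$. Our
proof shows that the procedure never meets an empty interval.

All proofs are included, and they use no result from the literature.

\section{Previous Work}

\subsection{Strong Closure.}

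The result we prove is Theorem~4 of Min\'e's WCRE'01 article \cite{oct}, which
states it without proof. His HOSC'06 article \cite{hosc} proves it in two
stages. A long case analysis first shows that the output is strongly closed.
The bounds of a strongly closed matrix are then shown to be attained, by adding
the required equality and excluding negative cycles in the associated graph.

Bagnara, Hill, Mazzi, and Zaffanella's SAS'05 article \cite{sas05} simplifies
the algorithm: an ordinary shortest-path closure, followed by a single
\emph{strengthening} step, is enough. Bagnara, Hill, and Zaffanella extend this
to integers in their VMCAI'08 article \cite{tight}; see also \cite{fmsd09}.
Chawdhary, Robbins, and King's FMSD'19 article \cite{crk} gives a streamlined
proof, by cases, that strengthening a closed coherent matrix leaves it closed.
Jourdan's NSAD'16 article \cite{jourdan} presents these results in terms of the
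matrix of suprema of an octagon, a formulation that we adopt.

A proof of Min\'e's theorem assembled from these works has four parts:
\begin{itemize}
\item the correctness of the Floyd--Warshall algorithm;
\item the preservation of closure by strengthening;
\item the attainment of the bounds of a strongly closed matrix;
\item a comparison with the original algorithm, which interleaves closure and
strengthening.
\end{itemize}

\subsection{Variable Elimination.}

Eliminating variables one by one, then choosing their values in reverse order,
is the method of Fourier and Motzkin \cite[\S 12.2]{tlip}. Dechter, Meiri, and
Pearl's AI'91 article \cite{dmp} builds solutions of difference constraints one
variable at a time. Schrijver's DCG'91 article \cite{dcg} applies elimination
to integer constraints $(\pm x\pm y\leq c)$.

The closest work is Schwarz and Seidl's SAS'23 article \cite{revisited}, which
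already bases a short correctness proof for octagon closure on eliminating one
variable at a time. They introduce a class of \emph{2-projective} domains, prove
a generic normalization algorithm correct for this class, and show that rational
and integer octagons belong to it. Their algorithm differs from Min\'e's: it
works on two-variable relations, and its basic step projects a three-variable
relation onto two variables.

\subsection{Our Contribution.}

Neither the theorems nor the idea of elimination are ours. What we contribute
is a statement that passes backward through each step of Min\'e's algorithm:
\emph{a vector of lower bounds that contradicts no single constraint can be
raised to a solution}.

The vector may leave any variable unconstrained, so the induction can start
from just two lower bounds, as in the example. We therefore need no prior
knowledge that the output, or even a two-variable part of it, is closed. One
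lemma and its iteration replace the four parts listed above. In contrast with
\cite{revisited}, there is no abstract framework and no projection operator to
implement.

Section~III recalls the matrices and the algorithm. Section~IV proves the lemma
and iterates it. Section~V deduces Min\'e's theorem and discusses integers.

\section{Difference-Bound Matrices}

This section collects the definitions of \cite{oct}. The variables
$v_0,\ldots,v_{N-1}$, with $N\geq 1$, take their values in $\I$, which is $\Z$,
$\Q$ or $\R$.

\subsection{Index Notation.}

Indices range over $\{0,\ldots,2N-1\}$. Index $2r$ stands for $+v_r$ and index
$2r+1$ for $-v_r$. We write $\ib$ for the other index of the same variable as
$i$. A \emph{point} is a vector $s\in\I^{2N}$ such that $s_\ib=-s_i$ for all
$i$. Points correspond one-to-one to valuations of the variables.

\subsection{Octagons.}

A \emph{Difference-Bound Matrix (DBM)} is a $2N\times 2N$ matrix $\n$ with
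entries in $\I\cup\{+\infty\}$. It is \emph{coherent} if $\n_{ij}=\n_{\jb\ib}$
for all $i,j$. The entry-wise order on DBMs is written $\trianglelefteq$. The
\emph{octagon} of $\n$ is
\[
\D(\n)=\{\,s \text{ a point}\mid\forall i,j,\ s_j-s_i\leq\n_{ij}\,\}.
\]
The constraint in position $(i,j)$ can also be read as
$s_\ib+s_j\leq\n_{ij}$. In particular, $\n_{\jb j}$ bounds $2s_j$.

\subsection{Strong Closure.}

\begin{definition}
A DBM $\n$ is \emph{strongly closed} if it is coherent and, for all $i,j,k$:
\begin{itemize}
\item $\n_{ii}=0$ and $\n_{ij}\leq\n_{ik}+\n_{kj}$;
\item $\n_{ij}\leq(\n_{i\ib}+\n_{\jb j})/2$.
\end{itemize}
\end{definition}

For $\I\neq\Z$, Min\'e's algorithm $\m\mapsto\m^\bullet$ is shown in
Figure~\ref{alg}. It has $N$ rounds of $\mathcal{O}(N^2)$ operations each. We
write $\m^\circ$ for the result obtained when every $S^+$ is omitted. This
variant involves no division, so it is also defined for $\I=\Z$.

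\begin{figure}
\centering
\fbox{\parbox{0.94\columnwidth}{
\begin{gather*}
\m^{(0)}=\m,\qquad \m^\bullet=\m^{(N)},\\
\m^{(r+1)}=S^+(C^+_{2r}(\m^{(r)}))\qquad(0\leq r<N).
\end{gather*}
Here $[C^+_k(\n)]_{ii}=0$ and, for $i\neq j$, $[C^+_k(\n)]_{ij}$ is the least
of the \emph{five terms}
\begin{gather*}
\n_{ij},\qquad \n_{ik}+\n_{kj},\qquad \n_{i\kb}+\n_{\kb j},\\
\n_{ik}+\n_{k\kb}+\n_{\kb j},\qquad \n_{i\kb}+\n_{\kb k}+\n_{kj}.
\end{gather*}
The strengthening step is
\[
[S^+(\n)]_{ij}=\min\bigl(\n_{ij},\,(\n_{i\ib}+\n_{\jb j})/2\bigr).
\]}}
\caption{Min\'e's strong closure algorithm.}
\label{alg}
\end{figure}

\section{Back Substitution}

We first check that the steps of the algorithm preserve the octagon. We then
run through them in reverse.

\subsection{Soundness.}

\begin{lemma}\label{sound}
Let $\n$ be coherent with $\D(\n)\neq\emptyset$. Let $\n'$ be $C^+_k(\n)$ or,
if $\I\neq\Z$, $S^+(\n)$.
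\begin{enumerate}
\item $\n'$ is coherent, $\n'\trianglelefteq\n$, and $\D(\n')=\D(\n)$. If $\n$
has a zero diagonal, so does $\n'$.
\item $[C^+_k(\n)]_{ij}$ is at most each of the five terms, even when $i=j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $s\in\D(\n)$. Adding constraints shows that $s_j-s_i$ is at most each of the
five terms, and at most $(\n_{i\ib}+\n_{\jb j})/2$. Hence $s\in\D(\n')$. Taking
$i=j$ shows that these six quantities are non-negative on the diagonal. This
gives item~2, the claim on zero diagonals, and $\n'\trianglelefteq\n$, whence
$\D(\n')\subseteq\D(\n)$. Finally, replacing $(i,j)$ by $(\jb,\ib)$ exchanges
the second and third terms and preserves the other four quantities, so $\n'$ is
coherent.
\end{IEEEproof}

\subsection{Fixing One Variable.}

\begin{definition}
A vector $\ell\in(\I\cup\{-\infty\})^{2N}$ \emph{fits} a DBM $\n$ if
\[
\forall i,j,\quad \ell_\ib+\ell_j\leq\n_{ij}.
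\]
\end{definition}

One should think of $\ell_i$ as a requested lower bound on $s_i$, with $-\infty$
for no request. A point fits $\n$ exactly when it belongs to $\D(\n)$. A vector
that fits $\n$ also fits every larger DBM.

The following lemma is the core of the proof.

\begin{lemma}\label{fix}
Let $\n$ be coherent, with a zero diagonal and $\D(\n)\neq\emptyset$. If $\ell$
fits $C^+_k(\n)$, then there is a vector $\ell'\geq\ell$ that fits $\n$, agrees
with $\ell$ outside $\{k,\kb\}$, and satisfies $\ell'_k=-\ell'_\kb\in\I$.
\end{lemma}

\begin{IEEEproof}
For $h\in\{k,\kb\}$, consider the lower bound that $\ell$ forces on coordinate
$h$:
\[
\lambda_h=\max_j\,(\ell_j-\n_{hj})\ \in\ \I\cup\{-\infty\}.
\]
We have $\lambda_h\geq\ell_h$ because $\n_{hh}=0$. By Lemma~\ref{sound}.2,
$\ell_\ib+\ell_j$ is at most $\n_{ih}+\n_{hj}$ and at most
$\n_{i\hb}+\n_{\hb h}+\n_{hj}$. By coherence, these two facts read
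\begin{align*}
(\ell_\ib-\n_{\hb\ib})+(\ell_j-\n_{hj})&\leq 0,\\
(\ell_\ib-\n_{h\ib})+(\ell_j-\n_{hj})&\leq\n_{\hb h}.
\end{align*}
(If a subtracted entry is infinite, the left side is $-\infty$.) Maximizing over
$i$ and $j$ gives
\begin{equation}\label{key}
\lambda_k+\lambda_\kb\leq 0
\qquad\text{and}\qquad
2\lambda_h\leq\n_{\hb h}.
\end{equation}

The interval $[\lambda_k,-\lambda_\kb]$ is thus non-empty. Pick $z\in\D(\n)$ and
let $x$ be the element of this interval nearest to $z_k$. It is $z_k$ or a
finite endpoint, so $x\in\I$. Define $\ell'$ from $\ell$ by setting $\ell'_k=x$
and $\ell'_\kb=-x$. For both values of $h$,
\[
\lambda_h\leq\ell'_h\leq\max(\lambda_h,z_h).
\]
The left inequality gives $\ell'\geq\ell$. The right one, with (\ref{key}) and
$2z_h\leq\n_{\hb h}$, gives $2\ell'_h\leq\n_{\hb h}$.

It remains to check that $\ell'_\ib+\ell'_j\leq\n_{ij}$.
\begin{itemize}
\item If neither index is in $\{k,\kb\}$, this holds because $\ell$ fits
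$C^+_k(\n)\trianglelefteq\n$.
\item If exactly one is, coherence lets us assume that it is $i$. Then
$-\ell'_\ib=\ell'_i\geq\lambda_i\geq\ell_j-\n_{ij}$, and $\ell_j=\ell'_j$.
\item If both are, the inequality is $0\leq 0$ or $2\ell'_j\leq\n_{\jb j}$.
\end{itemize}
So $\ell'$ fits $\n$.
\end{IEEEproof}

\begin{remark}
The proof shows what the five terms are for. The first keeps the old
constraints. The two-entry sums make the forced lower and upper bounds on the
variable compatible with each other. The three-entry sums make them compatible
with the variable's own interval constraints.
\end{remark}

\subsection{Fixing All Variables.}

\begin{theorem}\label{ext}
Let $\m$ be coherent with $\D(\m)\neq\emptyset$. Let $\n$ be $\m^\circ$ or, if
$\I\neq\Z$, $\m^\bullet$.
\begin{enumerate}
\item If $\ell$ fits $\n$, then $s\geq\ell$ for some $s\in\D(\m)$
\emph{(Extension)}.
\item If $a,b\in\I$ satisfy
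\[
a+b\leq\n_{ij},\qquad 2a\leq\n_{i\ib},\qquad 2b\leq\n_{\jb j},
\]
then $s_j-s_i\geq a+b$ for some $s\in\D(\m)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We may assume that $\m$ has a zero diagonal. Indeed, its diagonal entries are
non-negative, and setting them to zero does not change $\D(\m)$. Nor does it
change $C^+_0(\m)$: for $i\neq j$, deleting the diagonal entries from one of the
five terms leaves another of the five, which is no larger. By
Lemma~\ref{sound}, all the matrices $\m^{(r)}$ of the run, with or without
$S^+$, then satisfy the hypotheses of Lemma~\ref{fix}.

1) A vector that fits $\m^{(r+1)}$ fits $C^+_{2r}(\m^{(r)})$, because $S^+$ only
lowers entries. Lemma~\ref{fix} raises it to a vector that fits $\m^{(r)}$. The
coordinates $2r$ and $2r+1$ become finite and opposite, and no other coordinate
changes. Doing this for $r=N-1,\ldots,0$ turns $\ell$ into a point $s\geq\ell$
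that fits $\m$.

2) Set $\ell_\ib=a$ and $\ell_j=b$, taking the larger value if $\ib=j$, and set
all other coordinates to $-\infty$. By coherence and the three hypotheses,
$\ell$ fits $\n$. Item~1 gives $s\in\D(\m)$ with
$s_j-s_i=s_\ib+s_j\geq a+b$.
\end{IEEEproof}

\section{Normal Forms}

\subsection{Rationals and Reals.}

We can now prove Min\'e's theorem. Items 1 to 3 below contain the three items of
\cite[Theorem~4]{oct}.

\begin{theorem}\label{main}
Let $\I$ be $\Q$ or $\R$, and let $\m$ be coherent with $\D(\m)\neq\emptyset$.
Then, for all $i,j$,
\begin{equation}\label{sup}
\m^\bullet_{ij}=\sup\,\{\,s_j-s_i\mid s\in\D(\m)\,\}.
\end{equation}
Moreover:
\begin{enumerate}
\item $\m^\bullet$ is strongly closed, and $\m=\m^\bullet$ if and only if $\m$
is strongly closed.
\item If $\m^\bullet_{ij}\neq+\infty$, then $s_j-s_i=\m^\bullet_{ij}$ for some
$s\in\D(\m)$ \emph{(Saturation)}.
\item $\m^\bullet$ is the $\trianglelefteq$-least DBM whose octagon is $\D(\m)$
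\emph{(Normal Form)}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{sound}, $\m^\bullet$ is coherent and $\D(\m^\bullet)=\D(\m)$, so
$s_j-s_i\leq\m^\bullet_{ij}$ on $\D(\m)$. The last step of the algorithm is
$S^+$, which leaves the entries in positions $(i,\ib)$ unchanged. Therefore
\begin{equation}\label{half}
\m^\bullet_{ij}\leq\m^\bullet_{i\ib}/2+\m^\bullet_{\jb j}/2.
\end{equation}
Let $c\in\I$ with $c\leq\m^\bullet_{ij}$. By (\ref{half}), we can write $c=a+b$
with $a,b\in\I$, $a\leq\m^\bullet_{i\ib}/2$ and $b\leq\m^\bullet_{\jb j}/2$.
Theorem~\ref{ext}.2 gives $s\in\D(\m)$ with $s_j-s_i\geq c$. Take
$c=\m^\bullet_{ij}$ if this entry is finite, and $c$ arbitrarily large
otherwise. This proves (\ref{sup}) and item~2.

Any DBM whose octagon contains $\D(\m)$ has entries at least the suprema in
(\ref{sup}). This proves item~3.

By (\ref{sup}) and the identity $s_j-s_i=(s_k-s_i)+(s_j-s_k)$, the matrix
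$\m^\bullet$ has a zero diagonal and satisfies the triangle inequality. With
(\ref{half}), it is strongly closed, and so is $\m$ if $\m=\m^\bullet$.
Conversely, if $\m$ is strongly closed, its diagonal is zero and no term in
Figure~\ref{alg} is smaller than $\m_{ij}$. Every step then leaves $\m$
unchanged. This proves item~1.
\end{IEEEproof}

\begin{remark}
Non-emptiness is the standing assumption for normal forms in \cite{oct}, and it
is needed even for item~1. Take $N=2$, a zero diagonal,
$\m_{02}=\m_{20}=\m_{13}=\m_{31}=-1$, and $+\infty$ elsewhere. The algorithm
leaves $\m$ unchanged, although $\m_{00}>\m_{02}+\m_{20}$.
\end{remark}

\begin{remark}
Only the last $S^+$ was needed. Applying Theorem~\ref{ext}.2 to $\m^\circ$ in
the same way shows that $S^+(\m^\circ)$ also satisfies (\ref{sup}). Under the
hypotheses of Theorem~\ref{main}, we thus have $S^+(\m^\circ)=\m^\bullet$. That
a single strengthening suffices was discovered in \cite{sas05}.
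\end{remark}

\subsection{Integers.}

Section~IV holds for $\I=\Z$ as it stands. Only the splitting $c=a+b$ has to be
adapted, by rounding. A cubic-time normal form for this case was left open in
\cite{oct}. The formula below is that of Bagnara, Hill, and Zaffanella
\cite{tight}, with $\m^\circ$ in the role of the shortest-path closure. We set
$\lfloor+\infty\rfloor=+\infty$.

\begin{theorem}
Let $\I=\Z$, and let $\m$ be coherent with $\D(\m)\neq\emptyset$, that is, with
at least one integer solution. Define
\[
\mathbf{t}_{ij}=\min\bigl(\m^\circ_{ij},\,
\lfloor\m^\circ_{i\ib}/2\rfloor+\lfloor\m^\circ_{\jb j}/2\rfloor\bigr).
\]
\begin{enumerate}
\item $\mathbf{t}_{ij}=\sup\,\{\,s_j-s_i\mid s\in\D(\m)\,\}$, and the supremum
is attained when finite \emph{(Saturation)}.
\item $\mathbf{t}$ is the $\trianglelefteq$-least DBM whose octagon is $\D(\m)$
\emph{(Normal Form)}.
\end{enumerate}
\end{theorem}

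\begin{IEEEproof}
By Lemma~\ref{sound}, $\D(\m^\circ)=\D(\m)$. Each point of this set is integral,
so it satisfies $s_\ib\leq\lfloor\m^\circ_{i\ib}/2\rfloor$ and
$s_j\leq\lfloor\m^\circ_{\jb j}/2\rfloor$. Hence $s_j-s_i\leq\mathbf{t}_{ij}$.
As $\mathbf{t}\trianglelefteq\m^\circ$, we get $\D(\mathbf{t})=\D(\m)$.

Any integer $c\leq\mathbf{t}_{ij}$ is a sum of integers
$a\leq\lfloor\m^\circ_{i\ib}/2\rfloor$ and
$b\leq\lfloor\m^\circ_{\jb j}/2\rfloor$. Theorem~\ref{ext}.2 gives $s\in\D(\m)$
with $s_j-s_i\geq c$. This proves item~1, and item~2 follows as in
Theorem~\ref{main}.
\end{IEEEproof}

\section{Conclusion}

We proved Min\'e's strong closure theorem, for his original algorithm and for
all non-empty rational or real octagons, by one backward induction. Each step
$C^+_k$ records enough information to fix one variable under prescribed lower
bounds. The final strengthening lets us split a bound on a sum into two such
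lower bounds. Saturation, minimality and closure follow, and one rounding gives
the normal form of non-empty integer octagons.

\end{document}
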